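# Inner Bounds for the Multiple-Access Relay Wiretap Channel: Short Proofs and Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Ma stated three inner bounds on the secrecy capacity region of the discrete memoryless multiple-access relay wiretap channel under weak joint secrecy. They correspond to decode-forward (DF), noise-forward (NF) and compress-forward (CF) relaying. We show that the DF bound and one of the two parts of the CF bound are false as stated, and we give a short proof of what remains. The NF bound is proved at full strength. The other part of the CF bound equals a part of the NF bound, so it needs no code of its own. The DF bound is proved after two changes, and examples show that neither change can be omitted. The only random coding estimate used is one decoding lemma, applied to the relay, the receiver and the wiretapper. For the Gaussian model, the stated NF bound holds, while the stated DF and CF bounds fail on a channel with equal noise variances.

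**Index Terms.** Multiple-access wiretap channel, relay channel, secrecy capacity region.

## I. Introduction

Wyner [1] showed that channel noise can hide a message from a wiretapper, and Csiszár and Körner [2] extended his result to non-degraded channels. Wyner's encoder sends a dummy index together with the message. The dummy rate is chosen so that a wiretapper who was told the message could just decode the dummy. Two multi-user extensions of this idea are relevant here.

- **Multiple-access channels.** Tekin and Yener [3] gave achievable regions against an external wiretapper. Chen, Koyluoglu and Vinck [4] proved a region for any number of users, by a list-size bound on conditional entropy and a Fourier–Motzkin elimination. Xu, Wong and Caire [5] obtained strong secrecy by channel resolvability and another elimination.

- **Relay channels.** Lai and El Gamal [6] gave DF, NF and CF bounds for one transmitter. They remarked that their CF and NF bounds coincide at perfect secrecy. Xu, Ding, Dai and Leung [7] improved on these two bounds by noisy network coding. Without a secrecy constraint, DF for the multiple-access relay channel is treated by Kramer, Gastpar and Gupta [8].

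Dai and Ma [9] combined the two settings in the multiple-access relay wiretap channel (MARC-WT). Their main result is a set of three inner bounds [9, Theorems 1–3]. All references here are to the arXiv text of [9], and its outer bounds are not considered.

This paper gives a short proof of that result as far as it is true. **It cannot be proved at full strength, because Theorems 1 and 3 of [9] are false as stated.** For finite alphabets and weak joint secrecy, we prove the following.

| Statement in [9] | Result here |
|---|---|
| Theorem 1 (DF) | False (Theorem 4); a corrected bound holds (Theorem 1) |
| Theorem 2 (NF) | Proved in full (Theorem 2) |
| Theorem 3 (CF), part $\mathcal L^3$ | Proved in full (Theorem 3) |
| Theorem 3 (CF), part $\mathcal L^4$ | False (Theorem 4); holds when the quantizer is constant (Theorem 3) |

The proofs in [9] use five code constructions, and they treat NF and CF through corner points. The shortest earlier route we know to the NF bound regards the relay as a third user without a message in [4] or [5]. The proof below needs no corner points, typical sets, list-size bound or resolvability theorem. The elimination of the dummy rates reduces to adding two intervals, and CF reduces to one chain-rule inequality.

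The ingredients are classical. The secrecy argument is Wyner's, used for several users as in [3]. The codes are those of [6], [8] and [9]. The decoding lemma is the packing lemma [10], proved by the random coding union bound [11]. Theorem 3 extends the remark of [6] to two users, and it explains a numerical observation in [9]. The contribution lies in the shorter argument, the counterexamples and the corrected DF bound.

Logarithms are to base 2. We write $\mathbf X=(X_1,X_2,X_r)$, and $\mathbf X_i$ for its value at time $i$. For $A\subseteq\{1,2\}$, the complement is $\bar A$, and $X_A=(X_j)_{j\in A}$. For rates, $R_A=\sum_{j\in A}R_j$. The subscripts $1,2,12$ stand for the nonempty sets $A$, and $\bar\jmath$ is the user other than $j$.

Section II treats the discrete memoryless channel, Section III treats the Gaussian channel, and Section IV concludes. The achievability proofs for the discrete channel are in the appendices.

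## II. Discrete memoryless multiple-access relay wiretap channel

### A. Inner bounds on the secrecy capacity region

The channel is memoryless, with finite alphabets and transition law $P(y,y_r,z|x_1,x_2,x_r)$. The receiver observes $Y$, the relay observes $Y_r$, and the wiretapper observes $Z$.

**Definition 1 (Code).** The messages $W_1,W_2$ are independent and uniform on $\mathcal W_1,\mathcal W_2$, and $W=(W_1,W_2)$. Transmitter $j$ maps $W_j$ to $X_j^N$. The relay chooses $X_{r,i}$ from $Y_r^{i-1}$. The three encoders may use independent private randomness. The receiver estimates $W$ from $Y^N$, with error probability $P_e$.

**Definition 2 (Achievability).** A pair $(R_1,R_2)$ of nonnegative rates is achievable if, for every $\epsilon>0$ and all large $N$, some code satisfies
$$\tfrac1N\log|\mathcal W_j|\ge R_j-\epsilon\quad(j=1,2),\qquad P_e\le\epsilon,\qquad \tfrac1N I(W;Z^N)\le\epsilon .$$
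The set of achievable pairs is the secrecy capacity region $\mathcal R^d$.

This is the criterion of [9], with the usual convention that the region is closed. Time sharing makes it convex. All rate pairs below are nonnegative.

We begin with DF. Fix a distribution
$$P(v_1)P(v_2)P(x_1|v_1)P(x_2|v_2)P(x_r|v_1,v_2)\tag{2.1}$$
on finite alphabets. For nonempty $A$, put
$$a_A=\min\{I(X_A;Y_r|X_{\bar A},X_r,V_1,V_2),\ I(X_A,X_r;Y|X_{\bar A},V_{\bar A})\}.\tag{2.2}$$
Theorem 1 of [9] asserts that a pair is achievable whenever
$$R_A\le a_A-I(X_A;Z)\quad\text{for all nonempty }A.\tag{2.3}$$
We replace this by the following statement.

**Theorem 1 (DF, corrected).** *For every distribution (2.1), a pair is achievable if*
$$\begin{aligned}R_j&\le a_j-I(V_j,X_j;Z),\qquad j=1,2,\\ R_1+R_2&\le\min\{a_{12},\,a_1+a_2\}-I(X_1,X_2,X_r;Z).\end{aligned}$$

*Proof.* See Appendix B.

**Remark 1.**

- There are two changes from (2.3). The subtracted terms now account for the relay's signal, and $a_1+a_2$ appears in the sum bound.
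- Suppose that $Z$ depends on the inputs only through $(X_1,X_2)$, and that $a_{12}\le a_1+a_2$. Then Theorem 1 gives exactly (2.3).
- With $X_2,V_2$ constant and $V_1=X_r$, it gives the DF rate of [6, Theorem 2] without channel prefixing.

We turn to NF. For independent $X_1,X_2,X_r$, let
$$R_r=\min\{I(X_r;Y),\ I(X_r;Z|X_1),\ I(X_r;Z|X_2)\}.$$
The region $\mathcal L^1$ consists of the pairs that satisfy
$$R_A\le I(X_A;Y|X_{\bar A},X_r)-I(X_A,X_r;Z)+R_r\quad\text{for all nonempty }A\tag{2.4}$$
for some independent inputs with $I(X_r;Y)\ge I(X_r;Z)$. The region $\mathcal L^2$ consists of the pairs that satisfy
$$R_A\le I(X_A;Y|X_{\bar A},X_r)-I(X_A;Z|X_r)\quad\text{for all nonempty }A\tag{2.5}$$
for some independent inputs with $I(X_r;Z)\ge I(X_r;Y)$.

**Theorem 2 (NF; [9, Theorem 2]).** *The convex closure of $\mathcal L^1\cup\mathcal L^2$ is contained in $\mathcal R^d$.*

*Proof.* See Appendix C.

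**Remark 2.** One code serves both regions, and only the size of the relay's code-book differs. For $\mathcal L^2$ the relay has a single word, and the condition $I(X_r;Z)\ge I(X_r;Y)$ is not used.

For CF, take independent inputs and a quantizer $P(\hat y_r|y_r,x_r)$, and put $q=I(Y_r;\hat Y_r|X_r)$. The region $\mathcal L^3$ consists of the pairs that satisfy
$$R_A\le I(X_A;Y,\hat Y_r|X_{\bar A},X_r)-I(X_A,X_r;Z)+R^*\quad\text{for all nonempty }A\tag{2.6}$$
for some such choice with $I(X_r;Y)\ge I(X_r;Z)$ and $0\le R^*\le R_r-q$. The region $\mathcal L^4$ consists of the pairs that satisfy
$$R_A\le I(X_A;Y,\hat Y_r|X_{\bar A},X_r)-I(X_A;Z|X_r)\quad\text{for all nonempty }A\tag{2.7}$$
for some such choice with $I(X_r;Z)\ge I(X_r;Y)\ge q$. Theorem 3 of [9] asserts that the convex closure of $\mathcal L^3\cup\mathcal L^4$ is achievable.

**Theorem 3 (CF, corrected).** *We have $\mathcal L^3=\mathcal L^1$, and the part of $\mathcal L^4$ with constant $\hat Y_r$ is $\mathcal L^2$. Hence the convex closure of $\mathcal L^3\cup\mathcal L^2$ is contained in $\mathcal R^d$.*

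*Proof.* See Appendix D.

**Remark 3.** The theorem concerns these particular formulas. It does not say that compression at the relay is useless; compare [7].

### B. Counterexamples to the stated DF and CF bounds

**Theorem 4.**

1. *On some channel, $\mathcal R^d=\{(0,0)\}$, although $(1,0)$ lies in $\mathcal L^4$ and satisfies (2.3) for a distribution with $a_{12}=a_1+a_2$.*
2. *On some channel whose output $Z$ depends only on $(X_1,X_2)$, the pair $(0,2)$ is not achievable. Yet it satisfies (2.3), and it satisfies the bounds of Theorem 1 with $a_1+a_2$ deleted from the minimum.*

*Thus neither change in Remark 1 can be omitted.*

*Proof.* Every code satisfies
$$H(W)\le I(W;Z^N)+H(W|Y^N)+H(Y^N|Z^N).$$
By Fano's inequality, a bound $H(Y^N|Z^N)\le cN$ valid for all codes therefore gives $R_1+R_2\le c$ on $\mathcal R^d$.

*Part 1.* Let $X_1,X_r$ be bits, let $X_2$ have one letter, and set
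$$Y_r=X_1,\qquad Y=Z=X_r .$$
We may take $c=0$, so $\mathcal R^d=\{(0,0)\}$.

Choose $X_1,X_r$ independent and uniform, $V_1=X_r$, and $V_2$ constant. Then $(a_1,a_2,a_{12})=(1,0,1)$, and $I(X_A;Z)=0$ for every $A$. So $(1,0)$ satisfies (2.3).

With $\hat Y_r=Y_r$ we have $I(X_r;Z)=I(X_r;Y)=q=1$. The three bounds in (2.7) are $1,0,1$, so $(1,0)\in\mathcal L^4$.

*Part 2.* Let $X_1,X_r\in\mathbb Z_4$ and $X_2=(E,F)\in\mathbb Z_4^2$. Set
$$Y_r=X_2,\qquad Z=X_1+E,\qquad Y=(Z,G),\qquad G=\begin{cases}X_1&\text{if }X_1=X_r,\\ *&\text{otherwise.}\end{cases}$$
Choose $V_1=X_1=X_r$ uniform, $X_2$ uniform and independent of them, and $V_2$ constant. The relay terms in (2.2) are $0,4,4$, and the receiver terms are $2,2,4$. Hence $(a_1,a_2,a_{12})=(0,2,4)$. Moreover,
$$I(X_j;Z)=I(V_j,X_j;Z)=0,\qquad I(X_1,X_2;Z)=I(\mathbf X;Z)=2 .$$
So $(0,2)$ satisfies both sets of bounds.

The relay hears only $X_2$. Under any code, $X_{1,i}$ and $X_{r,i}$ are therefore independent; call their laws $p$ and $p'$. The function $\varphi(t)=-t\log t$ is at most $\kappa=(\log e)/e$ on $[0,1]$, and $\varphi(st)=s\varphi(t)+t\varphi(s)$. Thus
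$$H(G_i)\le\kappa+\sum_x\varphi(p_xp'_x)\le\kappa+\kappa\sum_x(p_x+p'_x)=3\kappa<1.6 .$$
Since $H(Y^N|Z^N)\le\sum_iH(G_i)$, we may take $c=1.6$. ∎

**Remark 4.** The faulty steps in [9] are the following.

- The DF equivocation analysis treats the relay's word as noise, although the transmitted indices determine it. The DF rate constraints derived there also imply $R_1+R_2\le a_1+a_2-I(X_1,X_2;Z)$, which is missing from (2.3).
- In the scheme for $\mathcal L^4$, the relay's index is drawn independently of $Y_r^N$. The decoder nevertheless uses it as a description of $Y_r^N$.

## III. Gaussian multiple-access relay wiretap channel

The Gaussian model of [9] is
$$Y_r=X_1+X_2+\xi_r,\qquad Y=X_1+X_2+X_r+\xi_1,\qquad Z=X_1+X_2+X_r+\xi_2 .$$
The noises are independent, white and centered Gaussian, with positive variances $N_r,N_1,N_2$. The inputs have positive average power constraints $P_1,P_2,P_r$.

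**Theorem 5.**

1. *For independent Gaussian inputs at full power, the region (2.5) is achievable, and so is (2.4) when $N_1\le N_2$. Hence [9, Theorem 6] holds, as does the part $\mathcal G^3$ of [9, Theorem 7], which is (2.6) for Gaussian variables.*
2. *If $N_1=N_2$, only $(0,0)$ is achievable. Consequently, the Gaussian DF bound [9, Theorem 5] and the part $\mathcal G^4$ of [9, Theorem 7] are false.*

*Proof.* *Part 1.* Appendices C and D, and the lemmas they use, remain valid with densities. Only the power constraints need attention.

Given the parameter $\eta$ of Appendix A, lower the input variances slightly and keep the code-book sizes. By continuity, the hypotheses of Lemma 1 still hold with $\eta/2$ in place of $\eta$. The quantities $I(\mathbf X;Z)$ and $I(\mathbf X;Z|X_r)$ do not increase.

By the law of large numbers, the code-books meet the power constraints with probability tending to one. By Markov's inequality, the sum of error probability and leakage rate is at most twice its mean with probability at least $1/2$. For large $N$, some realization has both properties.

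*Part 2.* Neither $Y$ nor $Z$ is fed back, so $(W,Y^N)$ and $(W,Z^N)$ have the same law under any code. Hence $H(W)=I(W;Z^N)+H(W|Y^N)$, and Fano's inequality leaves only $(0,0)$.

Now set all powers and variances equal to 1. With $\gamma=1/2$, all three bounds in [9, Theorem 5] equal $\frac12\log\frac32$. With the admissible quantization variance $Q=9$, the bounds of $\mathcal G^4$ are $\frac12\log\frac75$, $\frac12\log\frac75$ and $\frac12\log\frac{16}{15}$. Both regions thus contain nonzero pairs. ∎

## IV. Conclusion

Under weak joint secrecy, the NF bound of [9] follows from one decoding lemma and Wyner's argument, and it contains the part $\mathcal L^3$ of the CF bound. The same tools prove a corrected DF bound for finite alphabets. The original DF bound and the part $\mathcal L^4$ of the CF bound are not achievable in general.

## Appendix A. Three lemmas

Fix $\eta\in(0,1)$. In a block of length $n$, an *index of rate $\rho$* is uniform on $\lfloor2^{n(1-\eta)\rho}\rfloor$ values. Indices are independent of one another and of the random code-book $\mathcal C$.

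A decoder that observes $O^n$ selects the candidate input word of largest likelihood $P^n_{O|\mathbf X}(O^n|\cdot)$. We call the wrong candidates *rivals*, and we group them by which indices are wrong. If those indices have total rate $\rho$, the group has fewer than $2^{n(1-\eta)\rho}$ members.

**Lemma 1 (Decoding).** *Let $U\to\mathbf X\to O$ be a Markov chain, and let $(U^n,\mathbf X^n,O^n)$ consist of $n$ independent copies. Suppose that there are fewer than $2^{n(1-\eta)I(\mathbf X;O|U)}$ rivals. Suppose also that each has conditional law $P^n_{\mathbf X|U}(\cdot|U^n)$ given $(U^n,\mathbf X^n,O^n)$. Then the probability that some rival has likelihood at least that of $\mathbf X^n$ tends to zero.*

*Proof.* Put $I=I(\mathbf X;O|U)$. If $I=0$, there are no rivals. Otherwise, condition on $(U^n,\mathbf X^n,O^n)$. The mean likelihood of a rival is $P^n_{O|U}(O^n|U^n)$. By Markov's inequality and the union bound, the conditional probability in question is at most
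$$\min\left\{1,\ 2^{n(1-\eta)I}\,\frac{P^n_{O|U}(O^n|U^n)}{P^n_{O|\mathbf X}(O^n|\mathbf X^n)}\right\}.$$
By the law of large numbers, $\frac1n\log$ of the fraction tends to $-I$ in probability. The minimum is bounded and tends to zero in probability, so its mean tends to zero. ∎

Thus a group of rivals that shares $U^n$ with the true word is harmless if its wrong indices have total rate at most $I(\mathbf X;O|U)$.

**Lemma 2 (Equivocation).** *Consider random codes of length $N\to\infty$. Let $K$, the tuple of dummy indices, be uniform on $\mathcal K$ and independent of $(W,\mathcal C)$, with $\log|\mathcal K|=O(N)$. If $K$ can be recovered from $(W,Z^N,\mathcal C)$ with vanishing error probability, then*
$$I(W;Z^N|\mathcal C)\le\sum_{i=1}^NI(\mathbf X_i;Z_i)-\log|\mathcal K|+o(N).$$
*If $X_r^N$ is a function of $\mathcal C$, each summand may be replaced by $I(\mathbf X_i;Z_i|X_{r,i})$.*

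*Proof.* By the chain rule,
$$I(W;Z^N|\mathcal C)=\sum_iI(W,K;Z_i|Z^{i-1},\mathcal C)-\log|\mathcal K|+H(K|W,Z^N,\mathcal C).$$
The last term is $o(N)$ by Fano's inequality. Since $(W,K,\mathcal C,Z^{i-1})\to\mathbf X_i\to Z_i$ is a Markov chain, the $i$th summand is at most $I(\mathbf X_i;Z_i)$. If $\mathcal C$ determines $X_{r,i}$, add $X_{r,i}$ to the conditioning before taking this step. ∎

It suffices to bound $P_e$ and $\frac1NI(W;Z^N|\mathcal C)$ on average over $\mathcal C$. Indeed, some fixed code-book makes their sum no larger than its mean.

The last lemma is an elementary two-user counterpart of [5, Lemma 1].

**Lemma 3 (Dummy rates).** *Let $a_A,b_A$ be real numbers with $b_1,b_2\ge0$ and $b_1+b_2\le b_{12}$. Suppose that $R_j\le a_j-b_j$ for $j=1,2$, and that $R_1+R_2\le\min\{a_{12},a_1+a_2\}-b_{12}$. Then there are $S_1,S_2\ge0$ such that*
$$R_A+S_A\le a_A\quad(A\ne\emptyset),\qquad S_1+S_2=b_{12},\qquad S_j\le b_{12}-b_{\bar\jmath}\quad(j=1,2).\tag{A1}$$

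*Proof.* The two intervals $[b_j,\,a_j-R_j]$ are nonempty. Their sum is $[b_1+b_2,\ a_1+a_2-R_1-R_2]$, which contains $b_{12}$. Choose $S_j$ in the $j$th interval with $S_1+S_2=b_{12}$. Then (A1) holds. ∎

## Appendix B. Proof of Theorem 1

Take $a_A$ from (2.2), and put $b_j=I(V_j,X_j;Z)$ and $b_{12}=I(\mathbf X;Z)$. The pairs $(V_1,X_1)$ and $(V_2,X_2)$ are independent, so
$$b_1+b_2\le I(V_1,X_1,V_2,X_2;Z)\le b_{12}.$$
Let $S_1,S_2$ be given by Lemma 3.

**Code-book construction.** Let $m_j=(w_j,k_j)$ consist of a message index of rate $R_j$ and a dummy index of rate $S_j$, and write $m=(m_1,m_2)$. For all values $m'$ and $m$, draw the following words independently, letter by letter:

- $v_j^n(m_j')$ from $P_{V_j}$;
- $x_j^n(m_j',m_j)$ from $P_{X_j|V_j}$, given $v_j^n(m_j')$;
- $x_r^n(m')$ from $P_{X_r|V_1,V_2}$, given $v_1^n(m_1')$ and $v_2^n(m_2')$.

**Encoding.** Fix $B$, and use $B+1$ blocks of length $n=\lfloor N/(B+1)\rfloor$. Fill any remaining positions with fixed letters. The indices $m(1),\dots,m(B)$ are fresh, while $m(0)$ and $m(B+1)$ are fixed. In block $t$, transmitter $j$ sends $x_j^n(m_j(t-1),m_j(t))$. The relay sends the word $x_r^n$ indexed by its estimate of $m(t-1)$.

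**Decoding.** First consider the ideal system in which the relay always sends $x_r^n(m(t-1))$. There every input letter in the blocks has law $P_{\mathbf X}$. We examine three decoders.

- The relay, knowing $m(t-1)$, decodes $m(t)$ from block $t$, for $t=1,\dots,B$.
- The receiver, knowing $m(t)$, decodes $m(t-1)$ from block $t$, for $t=B+1,\dots,2$.
- A wiretapper who is told $W$ decodes backward in the same way, searching only over the dummy indices.

The first error of a decoder occurs at a step whose side information is correct, so each step can be examined separately. Consider the rivals whose indices are wrong exactly for the users in $A\ne\emptyset$. By construction, they have the conditional law required in Lemma 1, with $U$ as follows.

| Observer | Shared variable $U$ | Sufficient condition |
|---|---|---|
| Relay | $(V_1,V_2,X_r,X_{\bar A})$ | $R_A+S_A\le I(X_A;Y_r\mid X_{\bar A},X_r,V_1,V_2)$ |
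| Receiver | $(V_{\bar A},X_{\bar A})$ | $R_A+S_A\le I(X_A,X_r;Y\mid X_{\bar A},V_{\bar A})$ |
| Wiretapper | $(V_{\bar A},X_{\bar A})$ | $S_A\le I(\mathbf X;Z\mid X_{\bar A},V_{\bar A})$ |

The first two conditions say that $R_A+S_A\le a_A$. The right side of the third is $b_{12}-b_{\bar\jmath}$ for $A=\{j\}$, and $b_{12}$ for $A=\{1,2\}$. All three therefore follow from (A1). Since $B$ is fixed, all error probabilities vanish.

Run the real and the ideal systems with the same code-book, indices and channel noise. They coincide unless the relay's decoder errs in the ideal system. Hence the error probabilities also vanish in the real system. Moreover, the law of each input letter in the blocks tends to $P_{\mathbf X}$, uniformly in its position.

**Equivocation analysis.** By continuity of mutual information,
$$\sum_iI(\mathbf X_i;Z_i)=Nb_{12}+o(N).$$
Put $\theta=(1-\eta)B/(B+1)$. Since $S_1+S_2=b_{12}$, we have $\log|\mathcal K|=N\theta b_{12}+o(N)$. Lemma 2 gives
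$$\tfrac1NI(W;Z^N|\mathcal C)\le(1-\theta)b_{12}+o(1).$$
The message rates tend to $\theta R_1$ and $\theta R_2$. Taking $\eta$ small and $B$ large proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Since $\mathcal R^d$ is closed and convex, it suffices to treat one pair satisfying (2.4) or (2.5). Define
$$(\rho,S_r)=\begin{cases}(R_r,\ R_r)&\text{for }\mathcal L^1,\\ (I(X_r;Z),\ 0)&\text{for }\mathcal L^2.\end{cases}$$
The inputs are independent, so conditioning on further inputs cannot decrease the mutual information between an input and an output. In both cases, therefore,
$$I(X_r;Z)\le\rho\le\min_jI(X_r;Z|X_j),\qquad S_r\le\min\{\rho,\ I(X_r;Y)\}.\tag{A2}$$

In this appendix, put
$$a_A=I(X_A;Y|X_{\bar A},X_r),\qquad b_A=I(X_A,X_r;Z)-\rho .$$
Both (2.4) and (2.5) now read $R_A\le a_A-b_A$. Independence and (A2) give $a_{12}\le a_1+a_2$ and $b_j\ge I(X_j;Z)\ge0$. They also give
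$$b_{12}-b_1-b_2=\big[I(X_2;Z|X_1,X_r)-I(X_2;Z|X_r)\big]+\big[\rho-I(X_r;Z)\big]\ge0 .$$
Let $S_1,S_2$ be given by Lemma 3.

**Code-book construction and encoding.** Use one block, with $n=N$. Transmitter $j$ has a message index $w_j$ of rate $R_j$ and a dummy index $k_j$ of rate $S_j$. The relay has a dummy index $k_r$ of rate $S_r$. Draw all words $x_j^n(w_j,k_j)$ and $x_r^n(k_r)$ independently, with i.i.d. letters from $P_{X_j}$ and $P_{X_r}$. Each terminal sends the word named by its indices.

**Decoding.** The receiver decodes all indices jointly. A wiretapper who is told $W$ decodes $K=(k_1,k_2,k_r)$ jointly. Let $A$ be the set of transmitters whose indices are wrong in a rival.

*If $k_r$ is right,* then $A\ne\emptyset$, and Lemma 1 applies with $U=(X_{\bar A},X_r)$. The receiver's condition is $R_A+S_A\le a_A$, which is in (A1). The wiretapper's conditions follow from (A1) and (A2):
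$$S_j\le b_{12}-b_{\bar\jmath}=I(\mathbf X;Z|X_{\bar\jmath},X_r),\qquad S_1+S_2=I(\mathbf X;Z)-\rho\le I(\mathbf X;Z|X_r).$$

*If $k_r$ is wrong,* then $A$ may be empty, and Lemma 1 applies with $U=X_{\bar A}$. With $a_\emptyset=0$, the receiver's condition is
$$R_A+S_A+S_r\le a_A+I(X_r;Y|X_{\bar A})=I(\mathbf X;Y|X_{\bar A}).$$
The wiretapper's conditions, for $A=\emptyset$, $\{j\}$ and $\{1,2\}$, are
$$\begin{aligned}S_r&\le I(X_r;Z|X_1)\le I(\mathbf X;Z|X_1,X_2),\\ S_j+S_r&\le I(\mathbf X;Z)-b_{\bar\jmath}\le I(\mathbf X;Z|X_{\bar\jmath}),\\ S_1+S_2+S_r&\le I(\mathbf X;Z).\end{aligned}$$
These hold by (A1), (A2) and $b_{\bar\jmath}\ge I(X_{\bar\jmath};Z)$. So both error probabilities vanish.

**Equivocation analysis.** Every input letter has law $P_{\mathbf X}$. For $\mathcal L^1$, the total dummy rate is $S_1+S_2+S_r=I(\mathbf X;Z)$. For $\mathcal L^2$, it is $I(\mathbf X;Z|X_r)$, and the relay's single word is a function of $\mathcal C$. The two forms of Lemma 2 give, in either case,
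$$\tfrac1NI(W;Z^N|\mathcal C)\le\eta\,I(\mathbf X;Z)+o(1).$$
The message rates tend to $(1-\eta)R_1$ and $(1-\eta)R_2$. Taking $\eta$ small proves the theorem. ∎

## Appendix D. Proof of Theorem 3

Given $(Y_r,X_r)$, the variable $\hat Y_r$ is independent of $(X_1,X_2,Y)$. Hence
$$I(X_A;\hat Y_r|Y,X_{\bar A},X_r)\le I(X_1,X_2,Y,Y_r;\hat Y_r|X_r)=q\le R_r-R^* .$$
Adding $I(X_A;Y|X_{\bar A},X_r)+R^*$ to the two ends gives
$$I(X_A;Y,\hat Y_r|X_{\bar A},X_r)+R^*\le I(X_A;Y|X_{\bar A},X_r)+R_r .$$
So (2.6) implies (2.4) for the same inputs, and $\mathcal L^3\subseteq\mathcal L^1$.

Conversely, a constant $\hat Y_r$ with $R^*=R_r$ turns (2.6) into (2.4). A constant $\hat Y_r$ also turns the definition of $\mathcal L^4$ into that of $\mathcal L^2$. The last assertion follows from Theorem 2. ∎
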